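# Recovering the Class of a Circular Coordinate from Few Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circle-valued function explains a loop in data only if it has the right cohomology class, and this class must be inferred from finitely many values. We determine how many random samples are needed on a closed $d$-manifold, $d\ge2$, when the function is only known to have Dirichlet energy at most $E$. The threshold is $N\asymp E^{(d+1)/2}$, and the minimax error probability decays exponentially in $\min\{N^2/E^{d+1},N/E\}$. For $N\gg E^d$ we find the exact exponent: the error is $\exp(-(1+o(1))\,\mathrm{sys}^2N/4E)$, where $\mathrm{sys}$ is a codimension-one systole of the sampling distribution. The harmonic projection in the CIRCOL method of Grande and Meilă needs at least order $E^d$ samples. We give a two-scale version that attains the threshold without knowing the manifold or the density. It reads the class from a graph whose mean degree tends to zero.

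## 1 Introduction

Molecular torsions, cell-cycle phases and decoded head directions are all functions from a data manifold to the circle. Persistent cohomology finds the loops in such data and parametrises them by abstract circular coordinates [5]. The CIRCOL method of Grande and Meilă [9] explains these loops by members of a dictionary of candidate angles. It attaches two quantities to each candidate. One is its cohomology class, estimated by projecting angular differences onto discrete harmonic cochains. The other is its Dirichlet energy, which serves as a cost.

The energy has a second role. A candidate can do all of its winding inside a thin wall, and a finite sample may miss that wall. A wall of width $w$ costs energy of order $1/w$, so the energy limits how well the winding can be hidden. This leads to our question:

*How many samples are needed to determine the class of a candidate of energy at most $E$?*

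A natural guess is $E^d$, the sample size at which the spacing of the points reaches the width $1/E$. Far fewer points suffice, because a random sample contains pairs that are much closer than its typical spacing. The scale $E^d$ marks a second transition, beyond which the error is governed by a least-area hypersurface.

**Contributions and outline.** We determine the minimax error for all sample sizes, up to constants in the exponent (Theorem 3.1), and identify the constant for $N\gg E^d$ (Theorem 3.2). We show that a projection at a single bandwidth misses the threshold (Proposition 3.3), and that a projection at two bandwidths attains it (Theorem 3.4).

Section 2 introduces the continuous objects, and Section 3 states the results. Section 4 evaluates the exponent in examples, and Section 5 discusses limitations and open questions. The three theorems are proved in Appendices A–C.

### 1.1 Related work

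The consistency theorem of [9] treats fixed smooth forms. Lee and Maggs [13] prove convergence of cochain inner products uniformly over a $C^2$-ball, as well as convergence of harmonic representatives. Ferry, Mischaikow and Nanda [7] recover the homotopy class of a Lipschitz map from dense samples, which is the closest earlier result on our question. Unwrapping modulo-one samples of Lipschitz or Hölder functions is studied in [4, 6]. None of these results covers an energy ball, which has no common modulus of continuity when $d\ge2$. Even for a smooth wall of width $1/E$, a sample that is dense at that scale has at least order $E^d$ points.

The homology of the manifold itself is treated in [1, 14]. Gorski [8] recovers $H_1$ from supercritical geometric graphs of bounded mean degree, and shows that subcritical ones carry no homologically non-trivial cycle. We evaluate candidates on a graph far inside this subcritical regime.

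On the analytic side, the class is stable under weak convergence with bounded energy [17, 19], and the degree of a map is controlled by its pairs of points with large increments [3]. We borrow several other ideas. Averaging wrapped phase differences is classical in frequency estimation [12], and random sampling is known to avoid aliasing [18]. Close pairs and birthday arguments are standard in functional estimation and sparse testing [2, 15]. Appendix B combines the length–area method of systolic geometry [11] with a Peierls argument [16].

## 2 Circular coordinates of bounded energy

Let $\mathcal M\subset\mathbb R^D$ be a smooth closed connected manifold of dimension $d\ge2$, with first Betti number $k\ge1$ and volume measure $\mu$. Let $\nu=\pi\mu$ be a probability measure with smooth density $\pi>0$. The constants $c,C>0$ may change from line to line. They depend on $\mathcal M$, $\pi$ and fixed auxiliary choices, but never on $N$, $E$, a bandwidth or a candidate.

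**Classes and energies.** Write $\mathbb T=\mathbb R/\mathbb Z$, and let $|a-b|$ denote distance in $\mathbb T$. A smooth map $g\colon\mathcal M\to\mathbb T$ pulls the angular form back to a closed form $dg$, with class $[g]\in H^1(\mathcal M;\mathbb Z)$. We set
$$\mathcal E(g)=\int_{\mathcal M}|dg|^2\,d\mu,\qquad \mathcal G_E=\{g\in C^\infty(\mathcal M,\mathbb T):\mathcal E(g)\le E\}.$$
Fix smooth *reference coordinates* $\theta_1,\dots,\theta_k\colon\mathcal M\to\mathbb T$ whose classes form an integral basis. They identify $H^1(\mathcal M;\mathbb Z)$ with $\mathbb Z^k$.

**Harmonic projection.** Pairs of nearby sample points naturally produce the inner product
$$\langle\alpha,\beta\rangle_\pi=\int_{\mathcal M}\langle\alpha,\beta\rangle\,\pi^2\,d\mu .$$
Let $\alpha_i=d\theta_i+d\phi_i$ be the representative of $[\theta_i]$ that is orthogonal to all exact forms in this inner product. It is smooth by elliptic regularity. With $Q_{ij}=\langle\alpha_i,\alpha_j\rangle_\pi$ we have
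$$[g]=Q^{-1}\big(\langle\alpha_i,dg\rangle_\pi\big)_{i\le k},\qquad\text{so}\qquad |[g]|\le C\|dg\|_{L^1}\le C\sqrt{\mathcal E(g)}.\tag{2.1}$$
Thus no density correction is needed to compute a class.

**Walls and the systole.** Let $\Sigma$ be a closed embedded hypersurface with a chosen unit normal, not necessarily connected. Let $(x',t)\in\Sigma\times[-r_0,r_0]$ be normal coordinates on a collar. Take a smooth $\chi\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-\frac12]$ and $1$ on $[\frac12,\infty)$. The *wall* of width $w$ is
$$\tau_w=\chi(t/w)\bmod 1,$$
extended by zero. It has energy at most $C/w$ and vanishes outside a slab of volume at most $Cw$. Its class $[\Sigma]$ does not depend on $w$. We call $\Sigma$ *essential* if $[\Sigma]\neq0$, and define
$$\mathrm{sys}_\pi=\inf\Big\{\int_\Sigma\sqrt\pi\;d\mathcal H^{d-1}:\Sigma\text{ essential}\Big\}.$$
Applying (2.1) to thin walls shows that $\mathrm{sys}_\pi>0$. Every regular level set of a smooth map $u\colon\mathcal M\to\mathbb T$ has class $[u]$. The coarea formula therefore gives
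$$\int_{\mathcal M}\sqrt\pi\,|du|\,d\mu\ge\mathrm{sys}_\pi\qquad\text{whenever }[u]\ne0.\tag{2.2}$$

## 3 Discrete setting

**Discrete problem definition.** We observe i.i.d. points $x_1,\dots,x_N$ from $\nu$ and the values $g(x_1),\dots,g(x_N)$. The minimax error is
$$R(N,E)=\inf_{\hat a}\ \sup_{g\in\mathcal G_E}\mathbb P\big(\hat a\ne[g]\big).$$
The infimum runs over all rules $\hat a$. They may be randomised and may depend on $\mathcal M$, $\pi$ and $E$.

For nearby points $x,y$, let $c_\alpha(x,y)$ be the integral of a form $\alpha$ along the shortest geodesic from $x$ to $y$. We do not observe $c_{dg}$. We observe the short angular difference
$$\omega_g(x,y)\in[-\tfrac12,\tfrac12],\qquad \omega_g(x,y)\equiv g(y)-g(x)\pmod{\mathbb Z},$$
with ties broken so that $\omega_g$ is antisymmetric.

**The sample complexity.** Put
$$I(N,E)=\min\Big\{\frac{N^2}{E^{d+1}},\ \frac NE\Big\}.$$

**Theorem 3.1 (Sample complexity).** *There are $c,C,E_0>0$ such that, for all $E\ge E_0$ and $N\ge1$,*
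$$\tfrac14e^{-C\,I(N,E)}\le R(N,E)\le Ce^{-c\,I(N,E)}.$$
*In particular, $R\to0$ if and only if $N/E^{(d+1)/2}\to\infty$. If $N/E^{(d+1)/2}\to0$, then $R\to1$.*

The idea is as follows. On edges of length $h$, replacing $c_{dg}$ by $\omega_g$ changes the projection (2.1) by $O(hE)$, so we need $h\lesssim1/E$. A wall of that width contains about $N/E$ sample points and about $N^2/E^{d+1}$ such edges. Each edge gives evidence about the direction of winding, even if it lies on no cycle. If there are no such edges, a random phase of comparable energy hides the wall completely.

**The error exponent.** Beyond the second transition we can determine the constant.

**Theorem 3.2 (Systolic error exponent).** *If $E\to\infty$ and $N/E^d\to\infty$, then*
$$-\frac EN\log R(N,E)\longrightarrow\frac{\mathrm{sys}_\pi^2}{4}.$$

Suppose that two maps in $\mathcal G_E$ have different classes and agree outside a set $A$. Then (2.2) and the Cauchy–Schwarz inequality give $\nu(A)\ge\mathrm{sys}_\pi^2/4E$. The theorem says that, to exponential order, an optimal rule errs only as often as the sample misses one smallest such set. The scale $E^d$ in the hypothesis is the right one: if $E\ll N\ll E^d$, the limit is $0$ by Theorem 3.1.

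**The limits of a single bandwidth.** With the Vietoris–Rips kernel, the cochain inner product of [9] gives an edge $e=(x_i,x_j)$ of geodesic length less than $h$ the weight
$$M_e=\frac{C_d\,h^{d-2}}{\deg(x_i)\deg(x_j)},$$
where degrees are taken in the graph of these edges. CIRCOL projects $\omega_g$ onto a space of harmonic cochains. The following obstruction holds for any choice of that space.

**Proposition 3.3.** *Fix an essential $\Sigma$. Let $\Pi$ be the $M$-orthogonal projection onto a space of cochains of dimension at most $k$, chosen from the points $x_1,\dots,x_N$ alone. For all $N$, all $h\le1$ and all large $E$, there is $g\in\mathcal G_E$ with $[g]=[\Sigma]$ and*
$$\mathbb E\,\|\Pi\omega_g\|_M\le\frac C{hE}.$$

*Proof.* Partition $\mathcal M$ into at most $Ch^{-d}$ sets of diameter less than $h$. In a set containing $m$ sample points, every non-isolated point has degree at least $m/2$. Using $2/(ab)\le a^{-2}+b^{-2}$, we get
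$$\sum_eM_e\le Ch^{d-2}\sum_{\deg(x_i)>0}\frac1{\deg(x_i)}\le Ch^{-2}.$$
Consider the translated walls $g_a=\chi((t-a)/w)\bmod 1$ for $|a|\le r_0/2$, where $w=C/E$ is chosen so that $g_a\in\mathcal G_E$. The value $\omega_{g_a}(e)$ vanishes unless the slab contains an endpoint of $e$. Hence $\int|\omega_{g_a}(e)|\,da\le w$. For an orthonormal basis $(v_l)$ of the range of $\Pi$,
$$\int\|\Pi\omega_{g_a}\|_M\,da\le w\sum_l\sum_eM_e|v_l(e)|\le kw\Big(\sum_eM_e\Big)^{1/2}\le\frac{Cw}h .$$
Take expectations and choose a value of $a$ at which the integrand is at most its average. ∎

The continuum counterpart of $\|\Pi\omega_g\|_M$ is the norm of the harmonic representative of $[\Sigma]$, a fixed positive number. The regime of [9, Theorem 3.1] is $Nh^d/\log N\to\infty$. There, some non-trivial candidates of energy $(N/\log N)^{1/d}$ have vanishing projection and are diagnosed as trivial. Even at the percolation scale $h\asymp N^{-1/d}$, this happens once $E\gg N^{1/d}$. Theorem 3.1 allows all energies $E\ll N^{2/(d+1)}$.

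**Projecting at two scales.** Harmonic representatives need a well-connected graph, whereas angular differences need short edges. We therefore compute them on different graphs. Let $\kappa_d=d(d+2)/|S^{d-1}|$. For a sample $Y=(y_1,\dots,y_n)$ and a bandwidth $\rho$, define
$$\langle c,c'\rangle_{Y,\rho}=\frac{\kappa_d}{n(n-1)\rho^{d+2}}\sum_{i\ne j,\ |y_i-y_j|<\rho}c(y_i,y_j)\,c'(y_i,y_j),$$
using Euclidean distances. Write $W^s$ for the $L^2$-Sobolev space of order $s$, and fix $s>6d+19+D/2$.

> **Algorithm 1 (Two-scale projection).**
> *Input:* the dimension $d$, the points, and the values of $\theta_1,\dots,\theta_k$ and of the candidates $g_1,\dots,g_J$ at the points.
>
> 1. Split the sample into parts $X'$ and $X''$ of size $n=\lfloor N/2\rfloor$. Set $h=n^{-2/(d+1)}$ and $\bar h=h^{2/3}$.
> 2. For each $i$, let $\hat\phi_i$ minimise $\|\omega_{\theta_i}+c_{d\phi}\|^2_{X',\bar h}+h\|\phi\|^2_{W^s(\mathbb R^D)}$. Set $\hat a_i=\omega_{\theta_i}+c_{d\hat\phi_i}$.
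> 3. Set $\hat Q_{il}=\langle\hat a_i,\hat a_l\rangle_{X',\bar h}$.
> 4. Set $\hat p_j=\hat Q^{-1}\big(\langle\hat a_i,\omega_{g_j}\rangle_{X'',h}\big)_{i\le k}$ and round it to the nearest integer vector.

Since $c_{d\phi}(x,y)=\phi(y)-\phi(x)$, step 2 is a kernel ridge regression and reduces to a finite linear system. The algorithm does not use $\mathcal M$, $\pi$ or any energy bound.

**Theorem 3.4 (Optimality of the two-scale projection).** *For all large $N$ and every deterministic dictionary $g_1,\dots,g_J$ of smooth maps, Algorithm 1 returns all the classes $[g_j]$ with probability at least*
$$1-Ch^{1/6}-Ch\sum_{j}\mathcal E(g_j),\qquad h\asymp N^{-2/(d+1)}.$$

So the whole integer projection matrix, and with it the vector matroid used in [9], is recovered whenever the total energy is $o(N^{2/(d+1)})$. By Theorem 3.1 this order cannot be improved, even for one candidate. The graph in step 4 has mean degree of order $N^{-(d-1)/(d+1)}$.

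## 4 Examples

### 4.1 Flat tori

Sample uniformly from a product of circles of lengths $L_1\le\dots\le L_d$, with total volume $V$. An essential hypersurface meets every circle in some coordinate direction. Its area is therefore at least $V/L_d$, and a coordinate subtorus attains this value. The limit in Theorem 3.2 is $V/(4L_d^2)$. On a two-torus it is $L_1/(4L_2)$, so winding along the longer circle is the easier one to hide.

### 4.2 A rotational barrier

Model two torsion angles by the unit square torus, with a Boltzmann density $\pi\propto e^{-U}$ that depends only on the first angle. Every essential curve has flat length at least $1$. The circle over a maximum of $U$ then shows that $\mathrm{sys}_\pi^2=\min\pi$. The limit is $\frac14\min\pi$, so the error is governed by the density at the top of the barrier.

### 4.3 The best sampling distribution on a torus

For $d=2$, multiplying the metric tensor by $\pi$ gives a metric of area one with length element $\sqrt\pi\,ds$. On a torus, $\mathrm{sys}_\pi$ is the length of the shortest non-contractible loop of this metric. Loewner's inequality states that $\mathrm{sys}^2\le\frac2{\sqrt3}\,\mathrm{area}$ for every Riemannian two-torus, with equality exactly for flat hexagonal tori [11].

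**Corollary 4.1.** *For every two-torus and every sampling density, the limit in Theorem 3.2 is at most $1/(2\sqrt3)$. Equality holds exactly when the rescaled metric is flat and hexagonal.*

## 5 Discussion

**Summary.** The class of a candidate of energy $E$ passes through three regimes.

1. For $N\ll E^{(d+1)/2}$ it cannot be recovered.
2. For $E^{(d+1)/2}\ll N\ll E^d$ it can be recovered from close pairs, with error $\exp(-\Theta(N^2/E^{d+1}))$.
3. For $N\gg E^d$ the error is $\exp(-(1+o(1))\,\mathrm{sys}_\pi^2N/4E)$.

**Limitations.** The results are worst-case statements for noise-free data, and we report no numerical experiments. The rules attaining the exponential bounds use $\mathcal M$, $\pi$ and $E$, and the rule for Theorem 3.2 is not computationally efficient. Algorithm 1 avoids these requirements, but we prove only a polynomial error bound for it, and it takes smooth reference coordinates as input. We estimate the classes of the candidates and do not estimate their costs.

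**Future work.** The constant in the middle regime remains open. It would also be useful to find the threshold for noisy angles, and for an unknown density with little regularity.

## References

1. S. Balakrishnan, A. Rinaldo, D. Sheehy, A. Singh and L. Wasserman. Minimax rates for homology inference. *AISTATS* (2012).
2. P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50 (1988).
3. J. Bourgain, H. Brezis and H.-M. Nguyen. A new estimate for the topological degree. *C. R. Math.* 340 (2005).
4. M. Cucuringu and H. Tyagi. Provably robust estimation of modulo 1 samples of a smooth function with applications to phase unwrapping. arXiv:1803.03669.
5. V. de Silva, D. Morozov and M. Vejdemo-Johansson. Persistent cohomology and circular coordinates. *Discrete Comput. Geom.* 45 (2011).
6. M. Fanuel and H. Tyagi. Denoising modulo samples: k-NN regression and tightness of SDP relaxation. arXiv:2009.04850.
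7. S. Ferry, K. Mischaikow and V. Nanda. Reconstructing functions from random samples. arXiv:1310.3390.
8. C. Gorski. Detection of first homology via random geometric graphs in the thermodynamic regime. arXiv:2608.25065.
9. V. P. Grande and M. Meilă. Selecting interpretable circular coordinates from data. arXiv:2607.08230.
10. R. E. Greene and H. Wu. On the subharmonicity and plurisubharmonicity of geodesically convex functions. *Indiana Univ. Math. J.* 22 (1973).
11. M. G. Katz. *Systolic Geometry and Topology*. American Mathematical Society, 2007.
12. S. Kay. A fast and accurate single frequency estimator. *IEEE Trans. Acoust. Speech Signal Process.* 37 (1989).
13. D. Lee and K. Maggs. The geometry of cochains on sampled Vietoris–Rips complexes. arXiv:2608.11137.
14. P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39 (2008).
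15. L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54 (2008).
16. R. Peierls. On Ising's model of ferromagnetism. *Proc. Cambridge Philos. Soc.* 32 (1936).
17. J. Rubinstein and P. Sternberg. Homotopy classification of minimizers of the Ginzburg–Landau energy and the existence of permanent currents. *Comm. Math. Phys.* 179 (1996).
18. H. S. Shapiro and R. A. Silverman. Alias-free sampling of random noise. *J. Soc. Indust. Appl. Math.* 8 (1960).
19. B. White. Homotopy classes in Sobolev spaces and the existence of energy minimizing maps. *Acta Math.* 160 (1988).

## A Proof of the sample complexity theorem

Balls $B(z,\rho)$ are geodesic. A *$\rho$-net* of a set is a maximal $\rho$-separated subset. For a $\rho$-net $Z$ of $\mathcal M$, the Voronoi cells $V_z$ form a Borel partition with $B(z,\rho/2)\subset V_z\subset B(z,\rho)$. For small $\rho$ we have $\nu(V_z)\asymp\rho^d$, and each net point has boundedly many others within distance $6\rho$.

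**Step 1: Control the wrapping error by the energy.** Define
$$B_\rho(c,c')=\frac{\kappa_d}{\rho^{d+2}}\iint_{|x-y|<\rho}c(x,y)\,c'(x,y)\,d\nu(x)\,d\nu(y).$$

**Lemma A.1.** *For small $\rho$, all $C^1$ forms $\alpha,\beta$ and all smooth $g\colon\mathcal M\to\mathbb T$:*

- (a) $B_\rho(\omega_g,\omega_g)\le B_\rho(c_{dg},c_{dg})\le C\mathcal E(g)$;
- (b) $|B_\rho(c_\alpha,c_\beta)-\langle\alpha,\beta\rangle_\pi|\le C\rho\,\|\alpha\|_{C^1}\|\beta\|_{L^1}$;
- (c) $|B_\rho(c_\alpha,\omega_g)-\langle\alpha,dg\rangle_\pi|\le C\rho\,\|\alpha\|_{C^1}\big(\mathcal E(g)+\sqrt{\mathcal E(g)}\big)$.

*Proof.* Write $y=\exp_xv$, so that $d\mu(y)=\mathcal J(x,v)\,dv$ with $\mathcal J=1+O(|v|^2)$. The domain $|x-y|<\rho$ contains $\{|v|<\rho\}$ and is contained in $\{|v|<\rho+C\rho^3\}$. Let $\Psi_t$ be the geodesic flow on $T\mathcal M$. It preserves $|v|$ and the measure $dv\,d\mu(x)$, and
$$c_\beta(x,y)=\int_0^1\beta(\Psi_t(x,v))\,dt.$$

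For (a), the first inequality follows from $|\omega_g|\le|c_{dg}|$. For the second, apply Cauchy–Schwarz in $t$ and substitute $(z,u)=\Psi_t(x,v)$. This bounds the double integral by $C\rho^{d+2}\mathcal E(g)$.

For (b), make the same substitution. Uniformly in $t\in[0,1]$,
$$c_\alpha(x,y)\,\pi(x)\pi(y)\,\mathcal J(x,v)=\pi(z)^2\alpha_z(u)+O(\rho^2\|\alpha\|_{C^1}).$$
Since $\kappa_d\int_{|u|<\rho}\alpha_z(u)\beta_z(u)\,du=\rho^{d+2}\langle\alpha_z,\beta_z\rangle$, the leading term on $\{|u|<\rho\}$ gives $\langle\alpha,\beta\rangle_\pi$. The remainder contributes $O(\rho\|\alpha\|_{C^1}\|\beta\|_{L^1})$. The shell $\rho\le|u|<\rho+C\rho^3$ contributes $O(\rho^2\|\alpha\|_{C^1}\|\beta\|_{L^1})$.

For (c), note that $\omega_g=c_{dg}$ where $|c_{dg}|<\frac12$. Elsewhere,
$$|\omega_g-c_{dg}|\le2|c_{dg}|\le4c_{dg}^2.$$
As $|c_\alpha|\le C\rho\|\alpha\|_\infty$, part (a) gives $|B_\rho(c_\alpha,\omega_g-c_{dg})|\le C\rho\|\alpha\|_\infty\mathcal E(g)$. Now apply (b) with $\beta=dg$. ∎

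**Step 2: Estimate the class from isolated pairs.** Let $E\ge1$, $g\in\mathcal G_E$ and $h=c_0/E$. Put $b_i=B_h(c_{\alpha_i},\omega_g)$. By (2.1) and Lemma A.1(c), we can fix $c_0$ so small that
$$|Q^{-1}b-[g]|_\infty\le\tfrac14.\tag{A.1}$$
Fix $i$. Then $b_i=\iint F\,d\nu\,d\nu$ for the symmetric kernel $F=\kappa_dh^{-d-2}\mathbf 1_{|x-y|<h}\,c_{\alpha_i}\omega_g$. From $|\omega_g|\le\frac12$ and Lemma A.1(a),
$$|F|\le Ch^{-d-1},\qquad\iint F^2\,d\nu\,d\nu\le Ch^{-d}\mathcal E(g)\le Ch^{-d-1}.\tag{A.2}$$

Let $m=\lceil Nh^d\rceil$ and $\lambda=N/(2m)$, so that $\lambda h^d\le\frac12$. Extend the sample to an infinite i.i.d. sequence, and deal it into $m$ batches of independent Poisson$(\lambda)$ sizes. The batches are independent Poisson processes of intensity $\lambda\nu$. They use more than $N$ points with probability at most $e^{-N/6}$, and we count that event as an error.

Take an $h$-net $Z$ and put $D_z=B(z,3h)$. If batch $l$ has exactly two points $x,y$ in $D_z$, set
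$$Y_{z,l}=\frac{e^{\lambda\nu(D_z)}}{m\lambda^2}\big(\mathbf 1_{V_z}(x)+\mathbf 1_{V_z}(y)\big)F(x,y).$$
Otherwise set $Y_{z,l}=0$. If $x\in V_z$ and $F(x,y)\neq0$, then $y\in D_z$. Hence
$$\mathbb EY_{z,l}=\frac1m\iint\mathbf 1_{V_z}(x)F(x,y)\,d\nu\,d\nu,$$
and $\hat b_i=\sum_{z,l}Y_{z,l}$ is unbiased for $b_i$. Since $\lambda\nu(D_z)\le C$, (A.2) gives
$$|Y_{z,l}|\le\frac C\Lambda,\qquad\sum_{z,l}\mathbb EY_{z,l}^2\le\frac C{m\lambda^2}\iint F^2\,d\nu\,d\nu\le\frac C\Lambda,$$
where
$$\Lambda=m\lambda^2h^{d+1}\ge\tfrac18\min\{N^2h^{d+1},Nh\}\ge c\,I(N,E).$$

Colour $Z$ with boundedly many colours so that balls $D_z$ of the same colour are disjoint. Within one colour the variables $Y_{z,l}$ are independent. Bernstein's inequality, applied to each colour and each $i$, gives
$$\mathbb P\big(|Q^{-1}(\hat b-b)|_\infty\ge\tfrac14\big)\le Ce^{-c\Lambda}.$$
Outside this event, rounding $Q^{-1}\hat b$ returns $[g]$ by (A.1). As $I\le N$, this proves the upper bound.

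**Step 3: Hide a wall behind a random phase.** Fix an essential $\Sigma$ and an integer $q\ge2$. Let $S_0$ be the slab of the wall $\tau_w$, and let $Z$ be a $w$-net of $S_0$. Choose smooth functions $\psi_z$ that equal $1$ on $B(z,w)$, are supported in $B(z,2w)$, and satisfy $|d\psi_z|\le C/w$. With independent $U_z$ uniform on $[0,1]$, set
$$g_j=j\tau_w+\sum_{z\in Z}U_z\psi_z\pmod 1,\qquad j=0,\dots,q-1.$$
The classes $[g_j]=j[\Sigma]$ are distinct. The balls $B(z,2w)$ have bounded overlap, and their union $S$ has measure $p=\nu(S)\le Cw$. Hence $\mathcal E(g_j)\le C_1q^2/w$ for every outcome. We take $w=C_1q^2/E$, with $E$ large.

Let $\Omega$ be the event that no ball $B(z,2w)$ contains two sample points. Condition on sample positions in $\Omega$. The values $g_j(x_i)$ then involve disjoint sets of the $U_z$, so they are independent. If $x_i\notin S_0$, the value does not depend on $j$. If $x_i\in S_0$, some $\psi_z(x_i)$ equals $1$, so the value is uniform on $\mathbb T$. The conditional law of the data is therefore the same for all $j$. Choosing $j$ uniformly gives
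$$R(N,E)\ge(1-1/q)\,\mathbb P(\Omega).\tag{A.3}$$

Let $v=Cw^d$ bound the $\nu$-measure of every ball of radius $4w$. A union bound gives
$$\mathbb P(\Omega)\ge1-N^2pv\ge1-C_qN^2/E^{d+1}.$$
Since $q$ is arbitrary, $R\to1$ when $N^2/E^{d+1}\to0$.

For the exponential bound take $q=2$. Suppose first that $Nv\le\frac14$. With probability at least $\frac12$, the number $n_S$ of sample points in $S$ is at most $2Np$. Given such an $n_S$, these points are i.i.d. in $S$. Placing them one at a time, the probability that they are pairwise at least $4w$ apart is at least
$$\prod_{i<n_S}(1-iv/p)\ge e^{-n_S^2v/p}\ge e^{-4N^2pv},$$
because $iv/p\le\frac12$. If instead $Nv>\frac14$, we use $\mathbb P(\Omega)\ge(1-p)^N\ge e^{-2Np}$. In both cases
$$\mathbb P(\Omega)\ge\tfrac12\exp\big(-8\min\{N^2pv,Np\}\big)\ge\tfrac12e^{-C\,I(N,E)}.$$
Together with (A.3), this completes the proof of Theorem 3.1. ∎

## B Proof of the systolic error exponent

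Fix $\varepsilon\in(0,\frac1{10})$. Step 1 bounds $R$ from below, and Steps 2–5 bound it from above.

**Step 1: Share a wall between two candidates.** Choose an essential $\Sigma$ with $S=\int_\Sigma\sqrt\pi\le(1+\varepsilon)\,\mathrm{sys}_\pi$, and a profile with $\int\chi'^2\le1+\varepsilon$. On the collar define the real function
$$\tau(x',t)=\chi\big(t\sqrt{\pi(x')}/w\big).$$
As $w\to0$, the slab $A=\{|t|\sqrt{\pi(x')}\le w/2\}$ has measure $\nu(A)=(1+o(1))wS$. The tangential derivatives of $\tau$ stay bounded, so
$$\int|d\tau|^2\,d\mu\le(1+\varepsilon+o(1))\,S/w.$$
The two functions
$$g_\pm=\tfrac12\big(\chi(t/r_0)\pm\tau\big)$$
are integers near both ends of the collar. They extend by zero to smooth maps $\mathcal M\to\mathbb T$. These maps agree outside $A$, their classes differ by $[\Sigma]$, and
$$\mathcal E(g_\pm)\le(1+\varepsilon+o(1))\,S/(4w).$$
With $w=(1+2\varepsilon)S/(4E)$, both lie in $\mathcal G_E$ for large $E$. They produce the same data when the sample misses $A$, so $R\ge\frac12(1-\nu(A))^N$. Since $N/E\to\infty$ and $\varepsilon$ is arbitrary,
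$$\limsup\Big(-\frac EN\log R\Big)\le\frac{\mathrm{sys}_\pi^2}4.$$

**Step 2: Replace each candidate by a finite pattern.** Put
$$\sigma=\frac{\mathrm{sys}_\pi^2}{4(1+\varepsilon)^4}.$$
Choose $\delta$ with $1/\delta\in\mathbb N$ so small that there is a smooth degree-one map $\Theta\colon\mathbb T\to\mathbb T$ with $\Theta=0$ on $[-4\delta,4\delta]$ and $|\Theta'|\le1+\varepsilon$. Choose $b\in(0,\frac12)$ with
$$1-2b+2b\log(2b)\ge1-\varepsilon.$$
Two further constants $\xi$ and $\eta$ are fixed below, in that order. Let $\ell=\eta/E$, and let $Z$ be an $\ell$-net of $\mathcal M$. For $K\subset Z$, write $V_K=\bigcup_{z\in K}V_z$ and $\nu(K)=\nu(V_K)$.

We use Riemannian convolution [10]. For a smooth radial probability density $\varphi$ supported in the unit ball, set
$$\tilde f(x)=f(x)+\int_{T_x\mathcal M}\varphi(v)\,c_{df}(x,\exp_x\ell v)\,dv.$$
Then $\tilde f$ is smooth and homotopic to $f$. Locally it is an average of a real lift of $f$. Differentiate in $x$ while transporting $v$ in parallel. The Jacobi fields that arise have zero initial derivative, so
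$$|d\tilde f|(x)\le(1+C\ell^2)\int\varphi(v)\,|df|(\exp_x\ell v)\,dv.\tag{B.1}$$
Jensen's inequality and invariance under the geodesic flow give, for large $E$,
$$\mathcal E(\tilde f)\le(1+\varepsilon)^2\,\mathcal E(f).\tag{B.2}$$

Call $z$ *calm* for $f$ if $\int_{B(z,2\ell)}|df|^2\,d\mu\le\xi\ell^{d-2}$. Let $f_z$ be a point of $\delta\mathbb Z/\mathbb Z$ nearest to $\tilde f(z)$. If $z$ is calm, then (B.1) gives $|d\tilde f|\le C\sqrt\xi/\ell$ on $B(z,\ell)$. The Poincaré inequality for a lift on $B(z,2\ell)$ gives $\int_{V_z}|f-\tilde f(z)|^2\,d\mu\le C\xi\ell^d$. So, for small $\xi$, every calm $z$ satisfies
$$\sup_{V_z}|\tilde f-f_z|\le\delta,\qquad\nu\{x\in V_z:|f(x)-f_z|>\delta\}\le\gamma\,\nu(V_z),\tag{B.3}$$
where $\gamma=C\xi/\delta^2$. Fix $\xi$ so small that also
$$\varepsilon b\log\frac b{e\gamma}\ge1.$$

By bounded overlap, the cells that are not calm for a given $f\in\mathcal G_E$ have total measure at most $C\ell^2E/\xi=C\eta^2/(\xi E)$. Fix $\eta$ so that
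$$\nu\big(\{z:z\text{ is not calm for }f\}\big)\le\frac{\varepsilon\sigma}{2E}\qquad\text{for all }f\in\mathcal G_E.\tag{B.4}$$

**Step 3: Count the sets that can carry a class.** Join two points of $Z$ if their distance is at most $3\ell$. This graph has degree at most a constant $\Delta_0$. Let $L=\mathrm{inj}(\mathcal M)/(10\ell)$. Call $K\subset Z$ a *barrier* if $\nu(K)\ge\sigma/E$ and every connected component of $K$ has at least $L$ elements.

There are at most $|Z|(e\Delta_0)^j$ connected sets of size $j$. With $t=1/(2e\Delta_0)$, decomposing into components gives
$$\sum_{K\text{ barrier}}t^{|K|}\le\exp\Big(|Z|\sum_{j\ge L}2^{-j}\Big)\le e$$
for large $E$, since $|Z|\le C\ell^{-d}$. Moreover $N\nu(V_z)\ge c\eta^dN/E^d\to\infty$. Eventually $2e^{-\varepsilon N\nu(V_z)}\le t$ for all $z$, and then
$$\sum_{K\text{ barrier}}2^{|K|}e^{-\varepsilon N\nu(K)}\le e.\tag{B.5}$$

**Step 4: Separate different classes by a barrier.**

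**Lemma B.1.** *If $f,g\in\mathcal G_E$ and $[f]\ne[g]$, there is a barrier $K$ such that $\sup_{V_z}|\tilde f-\tilde g|>4\delta$ for every $z\in K$.*

*Proof.* Let $u=\Theta\circ(\tilde f-\tilde g)$. Then $[u]\ne0$, and $\|du\|_{L^2}\le2(1+\varepsilon)^2\sqrt E$ by (B.2). Let $Z_1$ be the set of $z$ for which $u$ does not vanish identically on $V_z$. Every $z\in Z_1$ satisfies the required inequality.

For a component $P$ of $Z_1$, let $u_P$ equal $u$ on $V_P$ and $0$ elsewhere. Cells of different components are at distance at least $\ell$. Hence each $u_P$ agrees locally with $u$ or with $0$. It is therefore smooth, and $[u]=\sum_P[u_P]$.

If $|P|<L$, then $V_P$ lies in a ball of radius $\mathrm{inj}(\mathcal M)/2$. On the concentric ball of radius $\mathrm{inj}(\mathcal M)$, the map $u_P$ has a real lift. This lift is a constant integer on the outer shell, which is connected because $d\ge2$. So the lift extends to $\mathcal M$, and $[u_P]=0$.

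Let $K$ be the union of the remaining components. The sum of the corresponding maps $u_P$ has non-zero class. By (2.2) and Cauchy–Schwarz,
$$\mathrm{sys}_\pi\le\int_{V_K}\sqrt\pi\,|du|\,d\mu\le2(1+\varepsilon)^2\sqrt{E\,\nu(K)}.$$
Thus $\nu(K)\ge\sigma/E$. ∎

**Step 5: Define the rule and bound its error.** Call $z$ *sparse* if $V_z$ contains at most $2bN\nu(V_z)$ sample points. Call $z$ *bad* for $f$ if it is calm for $f$ and more than $bN\nu(V_z)$ sample points $x_i\in V_z$ satisfy $|g(x_i)-f_z|>\delta$. Say that $f$ *fits* if, in every barrier $K$, the cells that are bad for $f$ have measure at most $\varepsilon\nu(K)$.

The rule returns the class of some $f\in\mathcal G_E$ that fits, and $0$ if none does. Whether $f$ fits depends only on the data, its calm set and its values $f_z$. There are finitely many such patterns, so fixing a representative of each makes the rule measurable.

*The true map fails to fit.* In this case there are a barrier $K$ and a set $K'\subset K$ of cells that are bad for $g$, with $\nu(K')>\varepsilon\nu(K)$. For a fixed $K'$, (B.3) shows that a deterministic set of measure at most $\gamma\nu(K')$ contains more than $bN\nu(K')$ sample points. By the Chernoff bound, this has probability at most
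$$(e\gamma/b)^{bN\nu(K')}\le e^{-N\nu(K)}.$$
Summing over $K$ and $K'$ with (B.5) gives at most $e\cdot e^{-(1-\varepsilon)\sigma N/E}$.

*The true map and a map $f$ of another class both fit.* Take the barrier $K$ from Lemma B.1. Suppose that $z\in K$ is calm for both maps, bad for neither, and not sparse. Then some observed value in $V_z$ is within $\delta$ of both $f_z$ and $g_z$. By (B.3), $|\tilde f-\tilde g|\le4\delta$ on $V_z$, contradicting $z\in K$.

By (B.4) and the definition of fitting, $K$ therefore contains a set $K'$ of sparse cells with $\nu(K')\ge(1-3\varepsilon)\nu(K)$. For a fixed $K'$, this forces $V_{K'}$ to contain at most $2bN\nu(K')$ sample points. By the Chernoff bound and the choice of $b$, the probability is at most
$$e^{-(1-\varepsilon)N\nu(K')}\le e^{-(1-4\varepsilon)N\nu(K)}.$$
This event does not involve $f$. Summing over $K$ and $K'$ with (B.5) gives at most $e\cdot e^{-(1-5\varepsilon)\sigma N/E}$.

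These two cases cover all errors, and the bounds are uniform in $g\in\mathcal G_E$. Hence $R\le2e\cdot e^{-(1-5\varepsilon)\sigma N/E}$ once $E$ and $N/E^d$ are large. Letting $\varepsilon\to0$ proves Theorem 3.2. ∎

## C Proof of the guarantee for the two-scale projection

We use one variance bound twice. Let $U$ be the average of a symmetric kernel $F$ over all pairs from $n$ i.i.d. points, where $F$ is supported on $|x-y|<\rho$. Cauchy–Schwarz gives $(\int F(x,y)\,d\nu(y))^2\le C\rho^d\int F(x,y)^2\,d\nu(y)$. The Hoeffding decomposition then yields
$$\operatorname{Var}U\le C\Big(\frac{\rho^d}n+\frac1{n^2}\Big)\iint F^2\,d\nu\,d\nu.\tag{C.1}$$

**Step 1: Control the coarse inner product uniformly.** Put
$$\mathcal D(\alpha,\beta)=\langle c_\alpha,c_\beta\rangle_{X',\bar h}-\langle\alpha,\beta\rangle_\pi.$$
By Lemma A.1(b) and (C.1),
$$\mathbb E\,\mathcal D(\alpha,\beta)^2\le C\Big(\bar h^2+\frac1n+\frac1{n^2\bar h^d}\Big)\|\alpha\|_{C^1}^2\|\beta\|_{C^1}^2\le Ch^{4/3}\|\alpha\|_{C^1}^2\|\beta\|_{C^1}^2.$$
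Here we used $1/n=h^{(d+1)/2}$, $1/(n^2\bar h^d)=h^{1+d/3}$ and $d\ge2$.

Let $(e_a)$ be an $L^2$-orthonormal eigenbasis of $1$-forms for the identity plus the Hodge Laplacian, with eigenvalues $\Lambda_a$. The Sobolev embedding gives $\|e_a\|_{C^1}^2\le C\Lambda_a^{d/2+2}$. Set $r=d+3$, and let $\Delta$ be the norm of the bilinear form $\mathcal D$ on $W^r$. Bounding it by the Hilbert–Schmidt norm gives
$$\mathbb E\Delta^2\le\sum_{a,a'}\Lambda_a^{-r}\Lambda_{a'}^{-r}\,\mathbb E\,\mathcal D(e_a,e_{a'})^2\le Ch^{4/3}\Big(\sum_a\Lambda_a^{-d/2-1}\Big)^2\le Ch^{4/3},$$
where the sum converges by Weyl's law. So the event $\Omega_N=\{\Delta\le h^{7/12}\}$, which depends only on $X'$, has probability at least $1-Ch^{1/6}$.

**Step 2: Estimate the harmonic representatives.** Work on $\Omega_N$. For large $N$ we have $\omega_{\theta_i}=c_{d\theta_i}$ on all pairs closer than $\bar h$. Hence $\hat a_i=c_{\hat\alpha_i}$, where $\hat\alpha_i=d\theta_i+d(\hat\phi_i|_{\mathcal M})$.

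Extend $\phi_i$ to a fixed compactly supported smooth function on $\mathbb R^D$. Put
$$\psi=\hat\phi_i-\phi_i,\qquad\zeta=\hat\alpha_i-\alpha_i=d(\psi|_{\mathcal M}),\qquad\Gamma^2=\|\zeta\|_\pi^2+h\|\psi\|_{W^s}^2.$$
Since $s>6r+1+D/2$, we have $\|\zeta\|_{W^{6r}}\le C\|\psi\|_{W^s}$. Interpolation gives
$$\|\zeta\|_{W^r}\le C\|\zeta\|_{L^2}^{5/6}\|\zeta\|_{W^{6r}}^{1/6}\le Ch^{-1/12}\Gamma.$$
The optimality condition for $\hat\phi_i$, tested against $\psi$, reads
$$\langle c_{\alpha_i+\zeta},c_\zeta\rangle_{X',\bar h}+h\langle\phi_i+\psi,\psi\rangle_{W^s}=0.$$
As $\zeta$ is exact, $\langle\alpha_i,\zeta\rangle_\pi=0$. Therefore
$$\Gamma^2\le\Delta\big(C+\|\zeta\|_{W^r}\big)\|\zeta\|_{W^r}+Ch\|\psi\|_{W^s}\le Ch^{1/2}\Gamma+Ch^{5/12}\Gamma^2.$$
For large $N$ this gives $\Gamma\le Ch^{1/2}$. Consequently
$$\|\hat\alpha_i-\alpha_i\|_\pi\le Ch^{1/2},\qquad\|\hat\alpha_i\|_{C^1}\le C\|\hat\alpha_i\|_{W^r}\le C,\qquad|\hat Q-Q|\le Ch^{1/2}.\tag{C.2}$$
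In particular, $\hat Q$ is invertible with bounded inverse.

**Step 3: Project on the fine graph.** Condition on $X'$ in $\Omega_N$. We may assume $h\mathcal E(g_j)\le1$ for all $j$, since the theorem is otherwise trivial. Fix $g=g_j$ and put $\hat b_i=\langle\hat a_i,\omega_g\rangle_{X'',h}$. By Lemma A.1(c), (C.2) and (2.1),
$$\big|\mathbb E[\hat b\mid X']-Q[g]\big|\le C\sqrt{h\mathcal E(g)}.$$
By Lemma A.1(a), the kernel of $\hat b_i$ satisfies $\iint F^2\,d\nu\,d\nu\le Ch^{-d}\mathcal E(g)$. Since $n^2h^{d+1}=1$, (C.1) gives
$$\operatorname{Var}(\hat b_i\mid X')\le C\Big(\frac1n+\frac1{n^2h^d}\Big)\mathcal E(g)\le Ch\,\mathcal E(g).$$
Finally,
$$\hat p_j-[g]=\hat Q^{-1}\big(\hat b-Q[g]\big)+\hat Q^{-1}(Q-\hat Q)[g].$$
The last term has norm at most $C\sqrt{h\mathcal E(g)}$ by (C.2) and (2.1). Hence, before rounding,
$$\mathbb E\big[\,|\hat p_j-[g_j]|^2\mid X'\big]\le Ch\,\mathcal E(g_j).$$
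Rounding can fail only if $|\hat p_j-[g_j]|\ge\frac12$. Markov's inequality and a union bound over $j$ prove Theorem 3.4. ∎
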